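# Learning the Best Wasserstein-Robust Predictor in Polynomial Time for Near-Gaussian Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an algorithm for Wasserstein *Distributionally Robust Optimization (DRO)* that competes with all measurable predictors. The responses are bounded but otherwise arbitrary, and the covariate distribution on $\mathbb R^d$ has bounded $\chi^2$-divergence from a known Gaussian. For a Wasserstein ball of fixed order $p$ and radius $\rho\le1$, the algorithm returns a clipped polynomial whose worst-case risk is within $\epsilon$ of the smallest possible. It uses $d^{\tilde O(\rho^{-2}\epsilon^{-4})}$ samples and time. In particular, it competes with every neuron, every single-index model and every neural network, whatever its size. The main step shows that a convex randomized-smoothing certificate is nearly exact at the optimum, at a noise level independent of the dimension. We also prove that any learner needs $d^{\Omega(\rho^{-2}\epsilon^{-2/p})}$ samples, so the dependence of the exponent on the radius is optimal. For binary responses, standard Gaussian covariates and $p=1$, the sample complexity is $d^{\Theta(\rho^{-2}\epsilon^{-2})}$.

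## 1 Introduction

Consider a regression problem with covariate vector $x\in\mathbb R^d$, response $y\in[0,1]$ and joint distribution $P$, where nothing is assumed about how $y$ depends on $x$. If the distribution may shift after training, a predictor $f$ is judged by its worst-case risk
$$
\mathcal R(f)=\sup_{Q:\,W_p(P,Q)\le\rho}\ \mathbb E_Q\,\ell(f(x),y),\tag{1}
$$
where $W_p$ is the Wasserstein distance of order $p$. Let $\mathcal R^*$ be the infimum of (1) over all predictors. We ask whether a predictor with risk close to $\mathcal R^*$ can be learned from samples of $P$ in time polynomial in $d$.

Linear predictors are well understood. For the absolute loss and $p=1$, the worst-case risk is the nominal risk plus $\rho$ times the Lipschitz constant of the loss, which gives a convex program (Mohajerin Esfahani and Kuhn, 2018; Chen and Paschalidis, 2018). Nietert and Kuhn (2026) and Stefansson et al. (2026) study finer properties of the linear case.

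Much less is known about nonlinear predictors. Sinha et al. (2018) find stationary points when the loss is smooth and transport is heavily penalized. Liu et al. (2025) prove nonparametric rates that deteriorate with $d$. Bhagoji et al. (2019) express the best robust classification error as an optimal transport cost, without a polynomial bound on the number of samples.

Two lines of work give global guarantees in polynomial time with arbitrary responses. Li et al. (2024) learn a single neuron up to a constant factor under $\chi^2$ shifts, and Cao et al. (2026) do so under shifts between groups. Li et al. name Wasserstein ambiguity sets, unknown activations and networks of several neurons as open directions. Lange and Vasilyan (2025) compete with the best halfspace under sub-Gaussian log-concave covariates. Their classifier can be changed by perturbations of length $r$ on only an $O(r+\epsilon)$ fraction of the inputs.

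The usual formulation, which centers the ball at the empirical distribution, cannot answer our question. Fewer than $e^{cd}$ standard Gaussian points, for a small constant $c$, are at mutual distance at least $\sqrt d$ with high probability. Any responses can then be interpolated by a $d^{-1/2}$-Lipschitz function, and the empirical worst-case absolute loss under covariate shifts is at most $\rho/\sqrt d$. Moreover, evaluating (1) requires a nonconcave maximization in $d$ variables.

We replace that maximization by a randomized-smoothing certificate. Such certificates are due to Cohen et al. (2019), and the version for real-valued functions is due to Kumar et al. (2020). Zhai et al. (2020) train on a certificate, and Kumar et al. (2023) certify against Wasserstein shifts. These works bound the risk of the smoothed predictor from above. We need a converse, namely that minimizing the certificate loses almost nothing relative to $\mathcal R^*$. To obtain it, we pair the Neyman–Pearson inequality with Gaussian isoperimetry, as Bakry et al. (2015) do in their study of Harnack inequalities.

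We then minimize the certificate over low-degree polynomials. Learning with such polynomials goes back, in the Gaussian setting, to Kalai et al. (2008) and Klivans et al. (2008). Bizeul and Klartag (2025) give upper and lower bounds for learning Lipschitz functions. Those guarantees concern the nominal risk and do not make the output robust.

We obtain the following results.

1. For near-Gaussian covariates, a sequence of convex programs yields a predictor with risk at most $\mathcal R^*+\epsilon$, in time polynomial in $d$ for fixed $p,\rho,\epsilon$. To our knowledge, this is the first such guarantee against all predictors. In this regime it covers the three directions of Li et al. together, with approximation factor one. It does not subsume their theorem, which outputs a neuron, is polynomial in $1/\epsilon$ and allows other covariate distributions.

2. The same method learns a classifier whose adversarial error at radius $\rho$ is within $\epsilon$ of the best error of any classifier at radius $(1+\delta)\rho$.

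3. We prove a lower bound on the number of samples. At fixed accuracy, it shows that the optimal sample size and the optimal running time are both $d^{\Theta(1/\rho^2)}$. For binary responses and $p=1$, it also matches our sample bound in $\epsilon$.

Section 2 derives the convex formulation, Section 3 states the guarantees, and Section 4 concludes. All proofs are in Appendix A.

**Notational conventions:** We write $\|\cdot\|$ for the Euclidean and operator norms, and $[u]=\min\{1,\max\{0,u\}\}$. A *predictor* is a Borel function from $\mathbb R^d$ to $[0,1]$. The vector $g$ is standard Gaussian in $\mathbb R^d$ and independent of the data, and $\Phi$ is the standard normal distribution function. We set $\bar\rho=\min\{\rho,1\}$. Running times count arithmetic operations, random draws, and evaluations of elementary functions, $\Phi^{\pm1}$, the loss and its subgradient.

## 2 Problem Statement and Derivation of the Convex Formulation

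We allow any loss with the following properties.

**Assumption 1.** The loss $\ell:\mathbb R\times[0,1]\to[0,\infty)$ is convex in its first argument, 1-Lipschitz in each argument, and at most 1 on $[0,1]^2$. It satisfies $\ell([u],y)\le\ell(u,y)$.

Examples are the absolute loss, the quantile losses, and the Huber loss that equals $(u-y)^2/2$ on $[0,1]^2$. By the last condition, allowing predictions outside $[0,1]$ would not lower $\mathcal R^*$.

Fix $p\in[1,\infty)$, $\rho>0$ and $\theta\in(0,\infty]$. Moving $(x,y)$ to $(\tilde x,\tilde y)\in\mathbb R^d\times[0,1]$ has cost
$$
\mathrm{cost}=\|x-\tilde x\|^p+\theta|y-\tilde y|^p .
$$
The supremum in (1) ranges over the distributions that can be coupled with $P$ at expected cost at most $\rho^p$. With the convention $\infty\cdot0=0$, the choice $\theta=\infty$ permits only the covariates to move.

We first replace the transport budget by a penalty. A *penalty with reach $R$ and steepness $b$* is a nondecreasing, $(b/R)$-Lipschitz function $c:[0,\infty)\to[0,1]$ with $c(0)=0$ and $c(R)=1$. Necessarily $b\ge1$. The *envelope* of a predictor $f$ is
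$$
\phi_f(x,y)=\sup_{z\in\mathbb R^d}\ \{\ell(f(z),y)-c(\|z-x\|)\}.\tag{2}
$$

**Lemma 2.1.** *The envelope takes values in $[0,1]$. It is $(b/R)$-Lipschitz in $x$ and 1-Lipschitz in $y$. The supremum in (2) may be restricted to $\|z-x\|\le R$.*

Take an integer $m\ge3$ and put $\eta=1/m$. For $j=1,\dots,m$, define
$$
\lambda_j=j\eta/\rho^p,\qquad R_j=\lambda_j^{-1/p}\ge\rho,\qquad c_j(r)=\min\{\lambda_jr^p,1\},
$$
$$
\ell_j(u,y)=\max_{i\in\mathbb Z,\ |i|\le m}\{\ell(u,[y+i\eta])-\lambda_j\theta|i\eta|^p\}.
$$
Each $\ell_j$ satisfies Assumption 1, and $c_j$ has reach $R_j$ and steepness $p$. Let $\phi_{f,j}$ be the envelope for $(\ell_j,c_j)$, and let
$$
J_j(f)=j\eta+\mathbb E_P\,\phi_{f,j}(x,y).
$$
The next lemma is a discretized form of Wasserstein duality (Blanchet and Murthy, 2019; Gao and Kleywegt, 2023).

**Lemma 2.2.** *Every predictor satisfies $|\mathcal R(f)-\min_jJ_j(f)|\le\eta$.*

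However irregular $f$ is, its worst-case risk is therefore determined, up to $\eta$, by averages of functions that are $(p/\rho)$-Lipschitz in $x$. This is why the radius can take the place of a hypothesis class. It now suffices to minimize $\mathbb E_P\phi_f$ for one loss $\ell$ and one penalty $c$.

Let $\gamma=N(0,\Sigma)$, where $\Sigma=\mathrm{diag}(\sigma_i^2)$ and $0<\sigma_i\le1$. Every nondegenerate Gaussian takes this form after a rigid motion and a change of units. Define the Ornstein–Uhlenbeck semigroup
$$
U_th(x)=\mathbb E\,h(B_tx+C_tg),\qquad B_t=e^{-t\Sigma^{-1}},\qquad C_t=\bigl(\Sigma(I-B_t^2)\bigr)^{1/2}.
$$
It preserves $\gamma$. It multiplies the orthonormal Hermite polynomial $H_\alpha$ of $\gamma$ by $\exp(-t\sum_i\alpha_i/\sigma_i^2)\le e^{-t|\alpha|}$.

Choose a positive integer $A$, and set $s=R/A$, $t=s^2/2$, $B=B_t$ and $C=C_t$. The inequalities $1-e^{-u}\le u\le e^u-1$ give
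$$
\|B\|\le1,\qquad\|C\|\le s,\qquad\|C^{-1}B\|\le1/s.\tag{3}
$$

For $a\ge0$ and a nonnegative random variable $Z$, let
$$
T_a(\pi)=\Phi(\Phi^{-1}(\pi)+a),\qquad S_a(Z)=\int_0^\infty T_a(\Pr(Z>u))\,du .
$$
The functional $S_a$ is the risk measure of Wang (2000). We define the *certificate* of a function $h$ as
$$
\Gamma_h(x,y)=\max_{a\in\{0,\dots,A\}}\Bigl\{S_a\bigl(\ell(h(Bx+Cg),y)\bigr)-c(as)\Bigr\},\tag{4}
$$
where $S_a$ acts on the randomness of $g$.

**Theorem 2.3.** *The following hold at every $(x,y)$.*

*(a) For every polynomial $h$, $\ \phi_{[U_th]}(x,y)\le\Gamma_h(x,y)+b/A$.*

*(b) For every predictor $f$, $\ \Gamma_{U_tf}(x,y)\le\bigl(U_{2t}\phi_f(\cdot,y)\bigr)(x)$.*

Part (a) says that the certificate is valid. Part (b) says that every predictor, once smoothed, has a certificate no larger than its own smoothed envelope. No factor is lost in the radius because the last two bounds in (3) are reciprocal.

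Let $\Psi(x)\in\mathbb R^D$ list the $H_\alpha(x)$ with $|\alpha|\le k$, so that $D=\binom{d+k}{k}\le(d+1)^k$. Write $h_w=w^\top\Psi$. We estimate (4) from $M$ independent points $x_i=Bx+Cg_i$. Sort the losses $\ell(h_w(x_i),y)$ as $Z_{(1)}\ge\dots\ge Z_{(M)}$, and put
$$
G(w)=\max_{a\in\{0,\dots,A\}}\Bigl\{\sum_{i=1}^M\omega_i(a)Z_{(i)}-c(as)\Bigr\},\qquad
\omega_i(a)=T_a\Bigl(\frac iM\Bigr)-T_a\Bigl(\frac{i-1}M\Bigr).
$$
The sum is $S_a$ applied to the empirical distribution of the losses. Our formulation is
$$
\min_{\|w\|\le1}\ F(w),\qquad F(w)=\mathbb E\,G(w),\tag{5}
$$
where the expectation is over $(x,y)\sim P$ and $g_1,\dots,g_M$.

Since $T_a$ is increasing and concave, the weights $\omega_i(a)$ are nonnegative and nonincreasing in $i$. The sorted sum is thus the maximum of the weighted sums over all orderings, so (5) is convex. A subgradient of $G$ is obtained by sorting, with no search over perturbations.

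## 3 Performance Guarantees

Section 3.1 bounds the worst-case risk of the learned predictor and the running time. Section 3.2 examines how many samples are necessary.

### 3.1 Out-of-Sample Worst-Case Risk

We need one assumption on the covariate distribution $P_x$.

**Assumption 2.** The learner knows $\gamma$ and a number $\kappa\ge1$ such that $\|dP_x/d\gamma\|_{L_2(\gamma)}\le\kappa$.

The distribution $P_x$ itself may be unknown. For example, it may be $\gamma$ conditioned on any event of probability at least $\kappa^{-2}$. It may also be any mixture of translates of $\gamma$ by vectors $v$ with $\|\Sigma^{-1/2}v\|^2\le2\log\kappa$.

We choose the parameters as follows:
$$
\Lambda=\log(\kappa m),\qquad A=\lceil3bm\sqrt\Lambda\rceil,\qquad k=\Bigl\lceil\frac{2A^4}{\min\{R,1\}^2}\Bigr\rceil,
$$
$$
M=\bigl\lceil(16\kappa me^{A^2})^6\bigr\rceil,\qquad V^2=4\kappa e^{A^2}3^kD,\qquad N=\lceil m^4V^2\rceil .\tag{6}
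$$
The noise level $s=R/A$ does not depend on $d$, so the noise can have length of order $s\sqrt d$, far beyond the radius. It nevertheless changes the average of an envelope very little.

**Lemma 3.1.** *Under Assumptions 1 and 2, every predictor satisfies*
$$
\mathbb E_P\bigl(U_{2t}\phi_f(\cdot,y)\bigr)(x)\le\mathbb E_P\,\phi_f+2\eta .
$$

The next lemma controls the errors caused by truncating the degree and by sampling the noise.

**Lemma 3.2.** *Let $Z,\tilde Z\ge0$ be square integrable, and let $\hat S_a$ be $S_a$ applied to the empirical distribution of $M$ independent copies of $Z$. Then*
$$
|S_a(Z)-S_a(\tilde Z)|\le e^{a^2/2}\|Z-\tilde Z\|_{L_2},\qquad
\mathbb E\max_{a\in\{0,\dots,A\}}|\hat S_a-S_a(Z)|\le\frac{8e^{A^2}\|Z\|_{L_2}}{M^{1/6}}.
$$

For a single penalty, the algorithm has three steps.

1. Starting from zero, take $N$ projected stochastic subgradient steps on (5), with step size $1/(V\sqrt N)$ and a fresh sample at each step. Let $\bar w$ be the average iterate.
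2. Set $\hat f=[U_th_{\bar w}]$. This is an explicit clipped polynomial of degree at most $k$.
3. Let $\hat F$ be the average of $G(\bar w)$ over $N$ fresh samples.

**Lemma 3.3.** *Under Assumptions 1 and 2, the algorithm uses $(2d)^{O(k)}$ samples and time, and:*

*(a) $\mathbb E_P\phi_{\hat f}\le F(\bar w)+2\eta$ for every outcome;*

*(b) $\mathbb E\hat F=\mathbb EF(\bar w)\le\inf_f\mathbb E_P\phi_f+5\eta$;*

*(c) $\mathbb E|\hat F-F(\bar w)|\le\eta^2$.*

To solve (1), we take $m=\lceil14/\epsilon\rceil$ and run the algorithm for each $(\ell_j,c_j)$. We return the predictor whose value $j\eta+\hat F_j$ is smallest, and call that value $\hat{\mathcal R}$.

**Theorem 3.4.** *Under Assumptions 1 and 2, for every $p\in[1,\infty)$, $\theta\in(0,\infty]$, $\rho>0$ and $\epsilon\in(0,1)$, the output satisfies*
$$
\mathbb E\,\mathcal R(\hat f)\le\mathcal R^*+\epsilon,\qquad\mathbb E\,|\hat{\mathcal R}-\mathcal R^*|\le\epsilon .
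$$
*The number of samples, the training time and the time to evaluate $\hat f$ are at most $(2d)^K$, where*
$$
K=O\Bigl(\frac{p^4\log^2(2\kappa/\epsilon)}{\bar\rho^{\,2}\,\epsilon^4}\Bigr).
$$

The expectations are over the samples and the randomness of the algorithm. The learner and the benchmark are evaluated on the same ball around the true distribution. The other distributions in that ball need not satisfy Assumption 2 and may be singular with respect to $\gamma$.

A different penalty handles adversarial examples. For a Borel classifier $f:\mathbb R^d\to\{0,1\}$, let $\mathrm{Adv}_\rho(f)$ be the probability that $f(z)\ne y$ for some $z$ with $\|z-x\|<\rho$. We compare at slightly different radii, as in the tolerant model of Ashtiani et al. (2023).

**Corollary 3.5.** *Let $y\in\{0,1\}$, let Assumption 2 hold, and let $\delta,\epsilon\in(0,1)$. With the resources of Theorem 3.4, where $p$ is replaced by $1/\delta$, one can learn a classifier $\hat f$ such that*
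$$
\mathbb E\,\mathrm{Adv}_\rho(\hat f)\le\inf_f\mathrm{Adv}_{(1+\delta)\rho}(f)+\epsilon .
$$

### 3.2 Necessary and Sufficient Sample Size

When the covariates are exactly Gaussian, most of the samples can be simulated. We first fit a distribution with nearly the same low-degree moments as $P$, following the idea of Trevisan et al. (2009) and De et al. (2014). By Lemma 2.2, it gives every predictor nearly the same worst-case risk.

**Theorem 3.6.** *Let Assumption 1 hold, $P_x=\gamma$ and $y\in\{0,1\}$. Then $\mathbb E\,\mathcal R(\hat f)\le\mathcal R^*+\epsilon$ can be achieved with $(2d)^{O(p^2/(\bar\rho\epsilon)^2)}$ samples from $P$, within the time bound of Theorem 3.4.*

The lower bound below applies to every learner, regardless of its running time.

**Theorem 3.7.** *For each $p\in[1,\infty)$ there is $\epsilon_0>0$ with the following property. Take the absolute loss, $\theta=\infty$ and $\rho,\epsilon\in(0,\epsilon_0]$. Put $k=\lfloor\epsilon_0\rho^{-2}\epsilon^{-2/p}\rfloor$, and let $d\ge20k^2+2$. Suppose that a learner with $n$ samples achieves $\mathbb E\,\mathcal R(\hat f)\le\mathcal R^*+\epsilon$ whenever $P_x=N(0,I)$ and $y\in\{0,1\}$. Then*
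$$
n\ge\tfrac12\epsilon^2d^{k/2}-\log(2/\epsilon).
$$

For fixed $p$, small fixed $\epsilon$ and large $d$, Theorems 3.4 and 3.7 show that both the sample size and the running time have exponent $\Theta(\rho^{-2})$. For $p=1$, Theorems 3.6 and 3.7 give the sample exponent $\Theta(\rho^{-2}\epsilon^{-2})$.

## 4 Conclusions

For near-Gaussian covariates, a positive Wasserstein radius makes the optimal predictor learnable in time polynomial in the dimension, without a hypothesis class or a model for the responses. The radius makes every envelope Lipschitz, and Gaussian isoperimetry lets a convex certificate replace the search over perturbations.

The exponent of the running time is optimal in $\rho$, but we have not determined its dependence on $\epsilon$. Our bounds place it between $\epsilon^{-2/p}$ and roughly $\epsilon^{-4}$. We also leave open the extension to general log-concave covariates and to non-Euclidean transport costs.

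## Appendix A: Standard Facts and Omitted Proofs

### A.1 Gaussian Facts

Write $\|\cdot\|_\gamma$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(\gamma)$. Let $\Pi_k$ be the orthogonal projection onto polynomials of degree at most $k$. We use four standard facts.

- **(G1) Neyman–Pearson.** If $E$ is Borel and $\|v\|\le a$, then $\Pr(g+v\in E)\le T_a(\Pr(g\in E))$.
- **(G2) Isoperimetry** (Borell, 1975). If $E,\tilde E$ are Borel and $\tilde E$ contains every point within distance $a$ of a point of $E$, then $\Pr(g\in\tilde E)\ge T_a(\Pr(g\in E))$.
- **(G3) Hermite estimates.** Hypercontractivity gives $\|H_\alpha^2\|_\gamma\le3^{|\alpha|}$. If $\psi$ is $L$-Lipschitz, then $\sum_\alpha|\alpha|\langle\psi,H_\alpha\rangle^2=\mathbb E_\gamma\|\Sigma^{1/2}\nabla\psi\|^2\le L^2$. Hence $\|\psi-\Pi_k\psi\|_\gamma\le L/\sqrt k$.
- **(G4) Concentration.** The maximum of $q$ centered $L$-Lipschitz functions of a standard Gaussian vector has expectation at most $L\sqrt{2\log q}$.

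Assumption 2 enters through the Cauchy–Schwarz bound $\mathbb E_P|\psi(x)|\le\kappa\|\psi\|_\gamma$. Since $U_t$ preserves $\gamma$, it implies
$$
\mathbb E_P\bigl(U_t(\psi^2)(x)\bigr)^{1/2}\le\kappa\|\psi\|_\gamma .\tag{7}
$$

### A.2 Proof of Lemma 2.1

For fixed $z$, the expression in (2) is at most 1 and has the stated Lipschitz constants. These properties pass to the supremum. The choice $z=x$ gives a nonnegative value, whereas $\|z-x\|>R$ gives a nonpositive one. ∎

### A.3 Proof of Lemma 2.2

Round $\tilde y-y$ toward zero to a multiple of $\eta$. The definitions of $\ell_j$ and $\phi_{f,j}$ then give
$$
\ell(f(\tilde x),\tilde y)\le\phi_{f,j}(x,y)+\eta+\lambda_j\,\mathrm{cost}.
$$
Integrating over any feasible coupling shows that $\mathcal R(f)\le J_j(f)+\eta$ for every $j$.

For the converse, let $v(u)$ be the supremum of $\mathbb E\,\ell(f(\tilde x),\tilde y)$ over couplings with first marginal $P$ and expected cost at most $u$. The function $v:[0,\infty)\to[0,1]$ is nondecreasing, and it is concave because couplings can be mixed. Let $\lambda\ge0$ be a supergradient at $\rho^p$. From $v(0)\le v(\rho^p)-\lambda\rho^p$ we get $\lambda\rho^p\le1$.

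Choose $j$ with $\lambda\le\lambda_j\le\lambda+\eta/\rho^p$. Every coupling of finite expected cost satisfies
$$
\mathbb E\bigl(\ell(f(\tilde x),\tilde y)-\lambda_j\,\mathrm{cost}\bigr)\le\mathcal R(f)-\lambda\rho^p\le\mathcal R(f)-j\eta+\eta .\tag{8}
$$

By Lemma 2.1, removing the truncation from $c_j$ does not change the envelope. Thus
$$
\phi_{f,j}(x,y)=\sup_{z,\ |i|\le m}\bigl\{\ell(f(z),[y+i\eta])-\lambda_j\|z-x\|^p-\lambda_j\theta|i\eta|^p\bigr\}.
$$
We may restrict $z$ to a countable set for which the pairs $(z,f(z))$ are dense in the graph of $f$. Given $\delta>0$, send $(x,y)$ to $(z,[y+i\eta])$, where $(z,i)$ is the first pair in a fixed enumeration that comes within $\delta$ of the supremum.

This map is Borel and satisfies $\ell(f(\tilde x),\tilde y)-\lambda_j\,\mathrm{cost}\ge\phi_{f,j}(x,y)-\delta$. In particular, its cost is bounded. Applying (8) and letting $\delta\to0$ gives $J_j(f)\le\mathcal R(f)+\eta$. ∎

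### A.4 Proof of Theorem 2.3

(a) Let $Z(g)=\ell(h(Bx+Cg),y)$. Take $z$ with $r=\|z-x\|\le R$, and put $a=\lceil r/s\rceil\le A$ and $v=C^{-1}B(z-x)$. By (3), $\|v\|\le a$. Clipping, Jensen's inequality and (G1), applied to the sets $\{Z>u\}$, give
$$
\ell([U_th(z)],y)\le\ell(U_th(z),y)\le\mathbb E\,Z(g+v)\le S_a(Z(g)).
$$
Also $c(r)\ge c(as)-b/A$. Subtract the two bounds and take the supremum over $z$.

(b) Write $\psi=\phi_f(\cdot,y)$. By (2), $\ell(f(z),y)\le\psi(\tilde z)+c(\|z-\tilde z\|)$ for all $z,\tilde z$. Apply this to the pair $Bz+Cg$, $B\tilde z+Cg$ and average over $g$. Convexity and $\|B\|\le1$ yield
$$
\ell(U_tf(z),y)\le U_t\psi(\tilde z)+c(\|z-\tilde z\|).\tag{9}
$$
Fix $a$, and define
$$
Z(g)=\ell(U_tf(Bx+Cg),y),\qquad\tilde Z(g)=U_t\psi(Bx+Cg)+c(as).
$$
Since $\|C\|\le s$, (9) gives $Z(g)\le\tilde Z(\tilde g)$ whenever $\|g-\tilde g\|\le a$. Hence (G2) gives $T_a(\Pr(Z>u))\le\Pr(\tilde Z>u)$ for every $u\ge0$. Integrating in $u$,
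$$
S_a(Z)\le\mathbb E\tilde Z=U_{2t}\psi(x)+c(as).
$$
Subtract $c(as)$ and maximize over $a$. ∎

### A.5 Proof of Lemma 3.1

Let $\tilde x=B_{2t}x+C_{2t}g$. We first take $x\sim\gamma$ and use the rotation argument of Maurey and Pisier (Pisier, 1986). Define $\vartheta_i\in[0,\pi/2)$ by $\cos\vartheta_i=e^{-s^2/\sigma_i^2}$. Since $\cos\vartheta\le e^{-\vartheta^2/2}$ on this interval, we have $\sigma_i^2\vartheta_i^2\le2s^2$. The path with coordinates
$$
x_i(\tau)=\cos(\tau\vartheta_i)\,x_i+\sin(\tau\vartheta_i)\,\sigma_ig_i,\qquad0\le\tau\le1,
$$
joins $x$ to $\tilde x$. At each $\tau$, its velocity $\dot x(\tau)$ is independent of $x(\tau)$ and is a centered Gaussian with covariance at most $2s^2I$.

For a smooth $L$-Lipschitz function $\psi$ and $\beta>0$, Jensen's inequality gives
$$
\mathbb E_\gamma\,e^{\beta(\psi(\tilde x)-\psi(x))}\le\int_0^1\mathbb E_\gamma\,e^{\beta\nabla\psi(x(\tau))^\top\dot x(\tau)}\,d\tau\le e^{\beta^2L^2s^2}.
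$$
By mollification, the outer inequality holds for all $L$-Lipschitz functions.

Now let $L=b/R$ and $y_i=(i-\frac12)\eta$ for $i=1,\dots,m$. Put $\Delta=\max_i\{\phi_f(\tilde x,y_i)-\phi_f(x,y_i)\}$. By Lemma 2.1, $\phi_f(\tilde x,y)-\phi_f(x,y)\le\Delta+\eta$ for every $y$. Moreover,
$$
\mathbb E_P\Delta\le\frac1\beta\log\mathbb E_Pe^{\beta\Delta}\le\frac1\beta\log\Bigl(\kappa\bigl(me^{4\beta^2L^2s^2}\bigr)^{1/2}\Bigr)\le\frac\Lambda\beta+2\beta L^2s^2 .
$$
Minimizing over $\beta$ gives $\mathbb E_P\Delta\le2\sqrt{2\Lambda}\,b/A\le\eta$. ∎

### A.6 Proof of Lemma 3.2

The derivative of $T_a$ is $T_a'(\pi)=\exp(-a\Phi^{-1}(\pi)-a^2/2)$. Therefore
$$
\int_0^1(T_a')^2=e^{a^2},\qquad\int_0^1(T_a')^3=e^{3a^2}.\tag{10}
$$
If $Z^\downarrow$ is the decreasing rearrangement of $Z$ on $(0,1)$, then $S_a(Z)=\int_0^1Z^\downarrow T_a'$. Rearrangement does not increase $L_2$ distances, so the first claim follows from Cauchy–Schwarz.

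For the second claim, let $\sigma=\|Z\|_{L_2}$. Let $\pi(u)=\Pr(Z>u)\le\sigma^2/u^2$, and let $\hat\pi(u)$ be its empirical version. Hölder's inequality and (10) give $|T_a(\hat\pi)-T_a(\pi)|\le e^{A^2}|\hat\pi-\pi|^{2/3}$ for all $a\le A$. Also $\mathbb E|\hat\pi-\pi|\le\min\{\sqrt{\pi/M},2\pi\}$. By Jensen's inequality, the expectation in the lemma is at most
$$
e^{A^2}\left(\int_0^{\sigma\sqrt M}\Bigl(\frac{\sigma}{u\sqrt M}\Bigr)^{2/3}du+\int_{\sigma\sqrt M}^\infty\Bigl(\frac{2\sigma^2}{u^2}\Bigr)^{2/3}du\right)=3(1+2^{2/3})\frac{e^{A^2}\sigma}{M^{1/6}}.
$$
The numerical factor is less than 8. ∎

### A.7 Proof of Lemma 3.3

*Sampling the noise.* We have $\ell(u,y)\le1+|u|$, and $\|h_w\|_\gamma\le1$ for $\|w\|\le1$. Lemma 3.2 and (7) give
$$
|F(w)-\mathbb E_P\Gamma_{h_w}|\le8e^{A^2}M^{-1/6}(1+\kappa)\le\eta .\tag{11}
$$
Together with Theorem 2.3(a) and $b/A\le\eta$, this proves (a).

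*Truncating the degree.* Take any predictor $f$ and put $h=\Pi_kU_tf$. Then $\|h\|_\gamma\le1$, so $h=h_w$ for a feasible $w$. Since $t=R^2/(2A^2)$, we have $\|h-U_tf\|_\gamma\le e^{-tk}\le e^{-A^2}$. Lemma 3.2 and (7) give
$$
\mathbb E_P|\Gamma_h-\Gamma_{U_tf}|\le\kappa e^{-A^2/2}\le\kappa e^{-\Lambda}=\eta .
$$
Combining this with Theorem 2.3(b), Lemma 3.1 and (11),
$$
\min_{\|w\|\le1}F(w)\le\mathbb E_P\phi_f+4\eta .\tag{12}
$$

*Optimization.* By (10) and Cauchy–Schwarz, $\sum_i\omega_i(a)^2\le e^{A^2}/M$. The subgradient of $G$ given by a maximizing $a$ and a sorted order thus has norm at most
$$
Y=e^{A^2/2}\Bigl(\frac1M\sum_{i=1}^M\|\Psi(x_i)\|^2\Bigr)^{1/2}.
$$
Since $\|\Psi\|\ge1$, we also have $0\le G(w)\le2Y$ for $\|w\|\le1$. By (G3),
$$
\mathbb E\|\Psi(x_i)\|^2\le\kappa\sum_{|\alpha|\le k}\|U_t(H_\alpha^2)\|_\gamma\le\kappa3^kD.
$$
Hence $G(w)$ and its subgradient both have second moment at most $V^2$.

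Let $w^*$ solve (5), let $w_1=0,w_2,\dots$ be the iterates, and let $\tau=1/(V\sqrt N)$. Convexity and the projection give
$$
\mathbb E\|w_{i+1}-w^*\|^2\le\mathbb E\|w_i-w^*\|^2-2\tau\,\mathbb E\bigl(F(w_i)-F(w^*)\bigr)+\tau^2V^2 .
$$
Summing over $i\le N$ yields $\mathbb EF(\bar w)\le F(w^*)+V/\sqrt N\le F(w^*)+\eta^2$. Given $\bar w$, the estimate $\hat F$ is unbiased and has variance at most $V^2/N\le\eta^4$. With (12), this proves (b) and (c).

*Resources.* We have $\kappa m\le e^{A^2}\le e^k$. Thus $A$, $D$, $M$ and $N$ are all $(2d)^{O(k)}$, and the running time is polynomial in them. ∎

### A.8 Proof of Theorem 3.4

Let $X=\max_j|\hat F_j-F_j(\bar w_j)|$. By Lemma 3.3(c), $\mathbb EX\le m\eta^2=\eta$. Lemmas 2.2 and 3.3(a) give
$$
\mathcal R^*\le\mathcal R(\hat f)\le\hat{\mathcal R}+3\eta+X .
$$
Lemmas 3.3(b) and 2.2 give
$$
\mathbb E\hat{\mathcal R}\le\min_j\inf_fJ_j(f)+5\eta\le\mathcal R^*+6\eta .
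$$
It follows that $\mathbb E\mathcal R(\hat f)\le\mathcal R^*+10\eta$. The negative part of $\hat{\mathcal R}-\mathcal R^*$ has expectation at most $4\eta$, so $\mathbb E|\hat{\mathcal R}-\mathcal R^*|\le14\eta\le\epsilon$. The resource bound follows from (6), with $b=p$ and $R_j\ge\rho$. ∎

### A.9 Proof of Corollary 3.5

Use the absolute loss and the penalty $c(r)=[(r-\rho)/(\delta\rho)]$, which has reach $(1+\delta)\rho$ and steepness $1+1/\delta$. Every classifier $f$ satisfies $\mathbb E_P\phi_f\le\mathrm{Adv}_{(1+\delta)\rho}(f)$. With $m=\lceil7/\epsilon\rceil$, Lemma 3.3 gives a predictor $\tilde f$ such that
$$
\mathbb E\,\mathbb E_P\phi_{\tilde f}\le\inf_f\mathrm{Adv}_{(1+\delta)\rho}(f)+\epsilon .
$$
Draw $u$ uniformly from $[0,1]$ once, and return $\hat f=\mathbf 1\{\tilde f>u\}$. For fixed $(x,y)$, the probability over $u$ of an error somewhere in the ball is $\sup_{\|z-x\|<\rho}|\tilde f(z)-y|$. This is at most $\phi_{\tilde f}(x,y)$. ∎

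### A.10 Proof of Theorem 3.6

Put $m=\lceil16/\epsilon\rceil$ and $k_0=\lceil(2pm/\bar\rho)^2\rceil$. Let $\Psi_0\in\mathbb R^{D_0}$ list the Hermite polynomials of degree at most $k_0$, and let $\mu(x)=\mathbb E(y\mid x)$. Define
$$
\mathcal L(w)=\mathbb E_P\int_0^{w^\top\Psi_0(x)}([u]-y)\,du .
$$
Then $\mathcal L(0)=0$ and $\mathcal L\ge-1/2$. Its gradient is 1-Lipschitz because $\mathbb E\Psi_0\Psi_0^\top=I$. With $\mu_w=[w^\top\Psi_0]$, we have $\|\nabla\mathcal L(w)\|=\|\Pi_{k_0}(\mu_w-\mu)\|_\gamma$. The stochastic gradient $(\mu_w(x)-y)\Psi_0(x)$ has second moment at most $D_0$.

Starting from zero, take $n=m^4D_0$ stochastic gradient steps of size $\tau=(nD_0)^{-1/2}$. Smoothness gives
$$
\mathbb E\mathcal L(w_{i+1})\le\mathbb E\mathcal L(w_i)-\tau\,\mathbb E\|\nabla\mathcal L(w_i)\|^2+\tau^2D_0/2 .
$$
Summing shows that a uniformly chosen iterate $w$ satisfies $\mathbb E\|\nabla\mathcal L(w)\|^2\le\sqrt{D_0/n}=\eta^2$.

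Let $\tilde P$ have covariate distribution $\gamma$ and binary responses with conditional mean $\mu_w$. For any $f$ and $j$, the function $\psi=\phi_{f,j}(\cdot,1)-\phi_{f,j}(\cdot,0)$ is bounded by 1 and is $(2p/\rho)$-Lipschitz. By (G3),
$$
|\mathbb E_P\phi_{f,j}-\mathbb E_{\tilde P}\phi_{f,j}|=|\langle\mu-\mu_w,\psi\rangle|\le\|\nabla\mathcal L(w)\|+\eta .
$$
By Lemma 2.2, the worst-case risks around $P$ and $\tilde P$ differ by at most $\|\nabla\mathcal L(w)\|+3\eta$, uniformly over all predictors. This bound has expectation at most $4\eta$.

Finally, apply Theorem 3.4 with accuracy $\epsilon/2$ to simulated samples from $\tilde P$. The expected excess risk around $P$ is at most $\epsilon/2+8\eta\le\epsilon$. ∎

### A.11 Proof of Theorem 3.7

Here $\gamma=N(0,I)$, $m=\lceil1/\epsilon\rceil$ and $\ell_j=\ell$, and $x_i$ denotes a coordinate of $x$. Let $\pi_0=\Pr(x_1>1)$, and let $\beta>0$ be the mean of the clipped variable $[x_1-1]$. Both are absolute constants. We take $\epsilon_0$ sufficiently small in terms of $p$.

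*Construction.* Choose $k$ disjoint blocks among the coordinates $3,\dots,d$, each of size $d_1=\lfloor(d-2)/k\rfloor\ge\max\{20k,\sqrt d\}$. There are $D=d_1^k\ge d^{k/2}$ sets $S$ consisting of one coordinate from each block. For $\xi\sim N(0,I_D)$, put
$$
q_\xi(x)=D^{-1/2}\sum_S\xi_S\prod_{i\in S}x_i,\qquad\psi_\xi=\sin q_\xi,\qquad\nu=\frac{\beta}{10\rho}.
$$
Define $P_\xi$ by $x\sim\gamma$ and
$$
\chi(x):=\mathbb E(2y-1\mid x)=\begin{cases}\sin(\nu x_2),&x_1>1,\\-1,&|x_1|\le1,\\\psi_\xi(x),&x_1<-1.\end{cases}
$$
The first region will force the reach of a near-optimal penalty to be small, and the third hides the signal. We write $\mathcal R_\xi$ and $J_j^\xi$ for the quantities under $P_\xi$. The index 0 refers to $\xi=0$. For $u\in[0,1]$,
$$
\mathbb E(|u-y|\mid x)=\tfrac12+\tfrac12\chi(x)-u\chi(x).\tag{13}
$$

*Step 1: the learner cannot do much better than $\mathcal R_0^*$.* Condition on the training covariates and the learner's random seed, which are independent of $\xi$. The learner then has at most $2^n$ possible outputs $f$. For each of them and each $j$,
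$$
J_j^\xi(f)-J_j^0(f)=\tfrac12\,\mathbb E_\gamma\Bigl(\mathbf 1\{x_1<-1\}\,\psi_\xi(x)\bigl(\phi_{f,j}(x,1)-\phi_{f,j}(x,0)\bigr)\Bigr).
$$
This is an odd, $D^{-1/2}$-Lipschitz function of $\xi$. Lemma 2.2 and (G4) give
$$
\mathbb E\,\mathcal R_\xi(\hat f)\ge\mathcal R_0^*-2\epsilon-\sqrt{2\log(2^nm)/D}.\tag{14}
$$

*Step 2: near-optimal penalties have small reach.* We may assume $\nu\ge2$. The predictor $f_0=[x_1-1](1+\sin\nu x_2)/2$ is then $\nu$-Lipschitz. By (13) and $\mathbb E\sin^2(\nu x_2)\ge2/5$, its nominal risk under $P_0$ is at most $\pi_0-\beta/5$. Its worst-case risk exceeds this by at most $\rho\nu$, so $\mathcal R_0^*\le\pi_0-\beta/10$.

By Lemma 2.2, we can fix $f$ and $j$ with
$$
J_j^0(f)\le\mathcal R_0^*+2\epsilon\le\pi_0-\beta/20.
$$
Write $R=R_j$ and $\varphi=\phi_{f,j}(\cdot,0)$. Since $\phi_{f,j}(\cdot,1)\ge1-\varphi$, we have $\phi_{f,j}(x,y)\ge|\varphi(x)-y|$. Apply (13) on $\{|x_1|>1\}$, and integrate by parts in $x_2$:
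$$
J_j^0(f)\ge\pi_0-\mathbb E_\gamma\bigl(\mathbf 1\{x_1>1\}\,\varphi(x)\sin\nu x_2\bigr)\ge\pi_0-\frac{p/R+1}{\nu}.
$$
Hence $p/R+1\ge\beta^2/(200\rho)$. For small $\epsilon_0$, this implies
$$
R\le400p\rho/\beta^2\le1.\tag{15}
$$

*Step 3: the hidden signal survives smoothing.* Given $x$, the variable $q_\xi(x)$ is a centered Gaussian. Its variance $v(x)$ is a product of $k$ independent chi-squared variables with $d_1$ degrees of freedom, each divided by $d_1$. Thus $\mathbb Ev=1$ and $\operatorname{Var}v=(1+2/d_1)^k-1\le1/8$. So $v\in[1/2,3/2]$ with probability at least $1/2$, and
$$
\mathbb E_\xi\langle\psi_\xi,q_\xi\rangle=\mathbb E\,ve^{-v/2}\ge1/6 .
$$
Since $q_\xi$ has degree $k$ and $\mathbb E_\xi\|q_\xi\|_\gamma^2=1$, Cauchy–Schwarz gives
$$
\mathbb E_\xi\langle\psi_\xi,U_{1/k}\psi_\xi\rangle\ge e^{-1}\,\mathbb E_\xi\|\Pi_k\psi_\xi\|_\gamma^2\ge\frac1{36e}\ge\frac1{100}.
$$

Set $\tau=1600\epsilon/\beta\le1$ and
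$$
u_\xi(x)=\tau\,[-1-x_1]\,\frac{1+U_{1/k}\psi_\xi(x)}2 .
$$
The function $\psi_\xi$ does not depend on $x_1$ and is odd in $\xi$. Therefore
$$
\mathbb E_\xi\langle u_\xi,\psi_\xi\rangle\ge\tau\beta/200=8\epsilon .\tag{16}
$$

Gaussian integration by parts gives $\|\nabla U_{1/k}\psi_\xi\|\le\sqrt{k/2}$. Hence $u_\xi$ is $2\tau\sqrt k$-Lipschitz, with values in $[0,\tau]$. Since $c_j(r)\ge\tau$ for $r\ge R\tau^{1/p}$, all $x$ and $z$ satisfy
$$
|u_\xi(z)-u_\xi(x)|-c_j(\|z-x\|)\le2\tau\sqrt k\,R\,\tau^{1/p}\le\epsilon .\tag{17}
$$
The last step uses (15), $\sqrt k\,\rho\,\epsilon^{1/p}\le\sqrt{\epsilon_0}$ and the choice of $\epsilon_0$.

*Step 4: knowing $\xi$ lowers the risk.* Let $f_\xi=f$ on $\{x_1>0\}$ and $f_\xi=u_\xi$ on $\{x_1\le0\}$. We compare envelopes using $R\le1$, Lemma 2.1 and (17).

- If $x_1>1$, then $\phi_{f_\xi,j}(x,y)=\phi_{f,j}(x,y)$.
- If $|x_1|\le1$, then $y=0$ and $u_\xi(x)=0$. Hence $\phi_{f_\xi,j}(x,0)\le\max\{\phi_{f,j}(x,0),\epsilon\}$.
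- If $x_1<-1$, then $\phi_{f_\xi,j}(x,y)\le|u_\xi(x)-y|+\epsilon$. Under $P_0$, the conditional mean of $\phi_{f,j}(x,y)$ at such a point is at least $1/2$.

Averaging over $\xi$ and using (13) and (16) gives $\mathbb E_\xi J_j^\xi(f_\xi)\le J_j^0(f)+\epsilon-8\epsilon$. By Lemma 2.2,
$$
\mathbb E_\xi\,\mathcal R_\xi^*\le\mathcal R_0^*-4\epsilon .\tag{18}
$$
By (14) and (18), the learner's average excess risk is at least $2\epsilon-\sqrt{2\log(2^nm)/D}$. For this to be at most $\epsilon$, we need $n\log2+\log m\ge\epsilon^2D/2$. The claim follows from $D\ge d^{k/2}$ and $m\le2/\epsilon$. ∎
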